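# MMCert in One Inequality: A Short Proof of Certified Robustness for Multi-modal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

MMCert, due to Wang, Fu, Zou and Jia, classifies a multi-modal input by a vote over random sub-samples of its modalities. Its main theorem gives a condition under which the vote survives a bounded number of modifications, additions or deletions in every modality. The original proof applies the Neyman–Pearson lemma twice, to two specially constructed regions. We give a self-contained proof whose core is one inequality. On the sub-samples shared by the clean and the attacked input, we write the constant 2 as a sum of two non-negative terms and charge one term to each input. This covers all three attack types and all attacks within the budget at once. We also isolate the only case in which the published condition permits a tie, and show that no tie-breaking rule can remove that exception.

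## 1. Introduction

A multi-modal model reads several kinds of data together, such as a color image and a depth map, and an attacker may tamper with all of them. MMCert [1] defends such a model by drawing a small random subset of each modality, classifying the result, and returning the most probable label. Theorem 1 of [1] certifies this prediction when the leading label is far enough ahead. The certificates in that paper, for both classification and segmentation, rest on this theorem.

The proof in [1] uses the Neyman–Pearson lemma [2]. Related certificates have more direct proofs [6, 7, 8]. These either treat only modification, lose strength when the input changes size, or give a condition for each attacked input that must then be maximized over all attacks.

**Our work.** Give each sub-sample a score $s\in[-1,1]$ that records its preference for the predicted label over a fixed rival. Average the identity

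$$2=(1-s)+(1+s)$$

over the sub-samples that the attack leaves intact. Both terms are non-negative, so their sums can only grow when we include more sub-samples. We extend the first sum to all sub-samples of the clean input and the second to all sub-samples of the attacked input. The resulting inequality is the certificate.

Our contributions are the following:

- We prove the MMCert theorem from this identity, with no auxiliary lemma and no search for a worst-case classifier or attack.
- We treat two points that the original proof passes over: attacks that use only part of the budget, and ties.

## 2. Background and Related Work

### 2.1. Proofs through the Neyman–Pearson Lemma

Cohen et al. [3] used the Neyman–Pearson lemma to certify Gaussian smoothing. Jia et al. [4] applied it to bagging, and Liu et al. [5] to sub-sampled point clouds. The proof in [1] adapts that of [4] to several modalities. Recent multi-modal work with discrete and continuous noise also relies on the lemma [11].

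### 2.2. Other Existing Proofs

Levine and Feizi [6] certify randomized ablation directly, under modification of one image. Their observation that an untouched sub-sample casts the same vote before and after the attack is also our starting point. Blum et al. [8] record a general argument based on total variation distance.

The closest earlier work is by Chen et al. [7], on data poisoning. They handle insertion, deletion and modification by direct summation, without the Neyman–Pearson lemma, and they note that the rounding terms of [4] are unnecessary. Section 5 compares their argument with ours.

The score $s$ is the "specification" in the $f$-divergence framework of Dvijotham et al. [9], which Rose and Oprea [10] apply to sub-sampling under replacement attacks. Adding two complementary errors over the overlap of two distributions is the idea of Le Cam's two-point bound (see [12, Chapter 2]). Our inequality is a weighted form of that idea. What we add is a choice of weights that gives the MMCert condition for the whole attack set in one step.

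## 3. Problem Formulation

### 3.1. Threat Model

An input is a tuple $\mathbf M=(\mathbf m_1,\dots,\mathbf m_T)$. As in the proof in [1], each modality $\mathbf m_i$ is a set of $n_i$ distinguishable basic elements. A pixel, for example, is recorded with its position.

Fix a budget $\mathbf R=(r_1,\dots,r_T)$ and an attack type for each modality. The types may differ between modalities. They determine integers $e_i$ and $n_i'$:

| Attack on modality $i$ | $e_i$ | $n_i'$ |
|---|---|---|
| modify at most $r_i$ elements | $n_i-r_i$ | $n_i$ |
| add at most $r_i$ elements | $n_i$ | $n_i+r_i$ |
| delete at most $r_i$ elements | $n_i-r_i$ | $n_i-r_i$ |

Let $\mathcal S(\mathbf M,\mathbf R)$ be the set of inputs $\mathbf M'=(\mathbf m_1',\dots,\mathbf m_T')$ that the attacker can produce. Note that $n_i'$ is the size reached when the full budget is spent, and it need not equal $|\mathbf m_i'|$.

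### 3.2. Certifiably Robust Multi-modal Prediction

To certify a classifier $G$ at $\mathbf M$ is to show that $G(\mathbf M')=G(\mathbf M)$ for every $\mathbf M'\in\mathcal S(\mathbf M,\mathbf R)$.

## 4. The Certificate

### 4.1. Independent Sub-sampling

Fix sample sizes $k_i\le\min(n_i,n_i')$. A *sub-sample* of $\mathbf M$ is a tuple $(\mathbf z_1,\dots,\mathbf z_T)$ with $\mathbf z_i\subseteq\mathbf m_i$ and $|\mathbf z_i|=k_i$. MMCert draws the $\mathbf z_i$ uniformly and independently, so all sub-samples are equally likely. We abbreviate

$$
D=\prod_{i=1}^T\binom{n_i}{k_i},\qquad
D'=\prod_{i=1}^T\binom{n_i'}{k_i},\qquad
E=\prod_{i=1}^T\binom{e_i}{k_i}.
$$

### 4.2. Certifying Multi-modal Classification

**Ensemble classifier.** The base classifier $g$ is any deterministic or randomized map from sub-samples to labels $\{1,\dots,C\}$, where $C\ge2$. The *label probability* $p_j$ is the probability that $g$ outputs $j$ on a uniform sub-sample of $\mathbf M$. The ensemble prediction $G(\mathbf M)$ is a label with the largest label probability.

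In practice these probabilities are estimated by Monte Carlo sampling. Like the proof in [1], our proof concerns the exact probabilities. It applies whenever the estimated bounds are valid.

**Theorem 1 (Certification for classification [1]).** *Let $A=G(\mathbf M)$, and let $\underline{p_A}$ and $\overline{p_B}$ bound the leading and runner-up probabilities:*

$$
\underline{p_A}\le p_A,\qquad \overline{p_B}\ge\max_{j\ne A}p_j. \tag{1}
$$

*Put $\delta_l=\underline{p_A}-\lfloor \underline{p_A}D\rfloor/D$ and $\delta_u=\lceil \overline{p_B}D\rceil/D-\overline{p_B}$. Suppose that*

$$
\frac{D}{D'}\Big(\underline{p_A}-\delta_l-1+\frac ED\Big)\;\ge\;\frac{D}{D'}\big(\overline{p_B}+\delta_u\big)+1-\frac{E}{D'}. \tag{2}
$$

*Then $A$ has the largest label probability at every $\mathbf M'\in\mathcal S(\mathbf M,\mathbf R)$. Moreover, no other label ties with $A$, and hence*

$$G(\mathbf M')=G(\mathbf M)\qquad\text{for all }\mathbf M'\in\mathcal S(\mathbf M,\mathbf R),$$

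*except possibly in the **boundary case**, where $\delta_l=\delta_u=0$ and all three inequalities in (1) and (2) are equalities.*

*Proof.* See Appendix A. ∎

**Ties.** Condition (2) is exactly the condition of [1]. The statement there does not mention ties, although its proof ends by requiring a strict inequality. If a tie counts in favor of $A$, Theorem 1 gives the published conclusion with no exception. Otherwise the published conclusion can fail in the boundary case, whatever rule breaks ties (Appendix B).

**Segmentation.** Wang et al. certify a segmentation by applying Theorem 1 to each output element and correcting for multiple testing. That reduction is unaffected by the change of proof.

## 5. Evaluation

The certificate is unchanged, so we compare proofs.

**The original proof.** The argument in [1] divides the sample space into three regions and establishes two forms of the Neyman–Pearson lemma. It rounds the probability bounds so that sets of exactly the required mass exist, constructs two such sets, and applies the lemma to each. Appendix A uses none of these steps. It needs only the sign of the rounding terms, so it remains valid when both are replaced by zero.

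**Ablation and total variation.** The proof in [6] assumes that the input keeps its size. The total variation argument [8] allows the size to change, but it does not give Theorem 1. Under deletion it requires a probability gap of $2(1-E/D)$, whereas (2) requires only $1-E/D$, up to rounding.

**Direct summation.** The argument of Chen et al. [7] carries over to several modalities, and it is the simplest earlier route to Theorem 1 that we know. Let $\Omega$ and $\Omega'$ be the sets of sub-samples of $\mathbf M$ and $\mathbf M'$. One splits each label probability into touched and untouched parts and rescales the untouched part by a likelihood ratio. This gives a lower bound for the leading label and an upper bound for its rival. Comparing the two yields the condition

$$
|\Omega|\,\big(\underline{p_A}-\overline{p_B}\big)\;\ge\;|\Omega|+|\Omega'|-2|\Omega\cap\Omega'| \tag{3}
$$

for that particular $\mathbf M'$. One must then show that the right side is largest at the full budget.

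This last step is routine when all modalities share an attack type, but in general the right side is not monotone. Take $k_1=k_2=1$, $n_1=1$ and $n_2=2$. Add two elements to the first modality and delete $d\in\{0,1\}$ from the second. The right side of (3) is then $4-d$, which falls as the attack grows. Such examples violate (2), but excluding them takes a further argument.

Our proof replaces the two label bounds and the maximization with the single inequality (6). The budget enters only through the weights of non-negative sums, so smaller attacks need no separate treatment.

## 6. Conclusion

The MMCert certificate follows from averaging $2=(1-s)+(1+s)$ over the sub-samples that survive an attack. The only information needed about the attack is a lower bound on the share of surviving sub-samples in the clean input and in the attacked input.

## References

[1] Y. Wang, H. Fu, W. Zou, and J. Jia. MMCert: Provable defense against adversarial attacks to multi-modal models. *CVPR*, 2024. arXiv:2403.19080.

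[2] J. Neyman and E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Phil. Trans. R. Soc. A*, 231:289–337, 1933.

[3] J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019. arXiv:1902.02918.

[4] J. Jia, X. Cao, and N. Z. Gong. Intrinsic certified robustness of bagging against data poisoning attacks. *AAAI*, 2021. arXiv:2008.04495.

[5] H. Liu, J. Jia, and N. Z. Gong. PointGuard: Provably robust 3D point cloud classification. *CVPR*, 2021. arXiv:2103.03046.

[6] A. Levine and S. Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. *AAAI*, 2020. arXiv:1911.09272.

[7] R. Chen, J. Li, C. Wu, B. Sheng, and P. Li. A framework of randomized selection based certified defenses against data poisoning attacks. arXiv:2009.08739, 2020.

[8] A. Blum, T. Dick, N. Manoj, and H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. arXiv:2002.03517, 2020.

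[9] K. Dvijotham et al. A framework for robustness certification of smoothed classifiers using $f$-divergences. *ICLR*, 2020.

[10] E. Rose and A. Oprea. A certified robustness framework for backdoor poisoning attacks using $f$-divergences. arXiv:2610.34934, 2026.

[11] B. Delattre, H. Wu, P. Caillon, W. Y. B. Lim, and Y. Cao. Certified robustness under heterogeneous perturbations via hybrid randomized smoothing. arXiv:2605.12876, 2026.

[12] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A. Proof of Theorem 1

Fix a label $j\ne A$ and an input $\mathbf M'\in\mathcal S(\mathbf M,\mathbf R)$ with label probabilities $p'_1,\dots,p'_C$. Multiplying (2) by $D'$, and then using (1) and $\delta_l,\delta_u\ge0$, gives

$$
2E\;\ge\;D(1-p_A+p_j)+D', \tag{4}
$$

with strict inequality outside the boundary case. In particular $E>0$.

Let $\Omega$ and $\Omega'$ be the sets of sub-samples of $\mathbf M$ and $\mathbf M'$, and let $K=\Omega\cap\Omega'$. Then $|\Omega|=D$, and

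$$
|K|=\prod_i\binom{|\mathbf m_i\cap\mathbf m_i'|}{k_i}\ge E,
\qquad
\frac{|K|}{|\Omega'|}=\prod_i\frac{\binom{|\mathbf m_i\cap\mathbf m_i'|}{k_i}}{\binom{|\mathbf m_i'|}{k_i}}\ge\frac{E}{D'}. \tag{5}
$$

Both bounds hold factor by factor. We always have $|\mathbf m_i\cap\mathbf m_i'|\ge e_i$. Under modification or addition we also have $|\mathbf m_i'|\le n_i'$. Under deletion, the $i$-th factor on each side of the second bound is 1.

For a fixed sub-sample $Z$, put $s(Z)=\Pr(g(Z)=A)-\Pr(g(Z)=j)$. Since $1-s$ and $1+s$ are non-negative, (5) gives

$$
\begin{aligned}
2E&=\frac{E}{|K|}\sum_{Z\in K}\big(1-s(Z)\big)+\frac{E}{|K|}\sum_{Z\in K}\big(1+s(Z)\big)\\
&\le\sum_{Z\in\Omega}\big(1-s(Z)\big)+\frac{D'}{|\Omega'|}\sum_{Z\in\Omega'}\big(1+s(Z)\big)\\
&=D(1-p_A+p_j)+D'(1+p_A'-p_j').
\end{aligned}\tag{6}
$$

Comparing (6) with (4) yields $p_A'\ge p_j'$, strictly outside the boundary case. ∎

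## Appendix B. The Boundary Case

The exception in Theorem 1 cannot be removed. Consider two-pixel images with pixel values in $\{1,2\}$. Take $T=1$ and $k_1=1$, allow one modification, and let $g$ output the value of the pixel it receives. Then $D=D'=2$ and $E=1$.

The images $(1,1)$ and $(2,2)$ receive the labels 1 and 2, respectively. For each of them, the bounds $\underline{p_A}=1$ and $\overline{p_B}=0$ are valid, and both sides of (2) equal $1/2$. The image $(1,2)$ is one modification away from each. Without the exception, $G$ would have to assign it both labels, which no tie-breaking rule can do.

The example extends to any $T$ by appending modalities that have budget zero and that $g$ ignores.
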